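\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{array,float,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\sqc{\operatorname{sqc}}

\title{\bf Strongly Quasiconvex Approximation and the Size of the Quasimonotonicity Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.} Bao and Nam showed that a smooth function can satisfy the generalized quasimonotonicity condition of Lara, Marcavillaca, and Vuong with modulus $\sigma$ without being strongly quasiconvex. We ask how much its values must be changed to make it so. First, we prove that every nonnegative function satisfying the condition on an open convex subset of an inner product space is within relative error $\eps$ of a strongly quasiconvex function with modulus $(1-o(1))\,\sigma\sqrt\eps$. The estimate is uniform in the function, the domain, and the dimension. Second, a single $C^\infty$ function on the line shows that the exponent $1/2$ and the leading constant $1$ are optimal. Third, we obtain the estimate from a sandwich theorem of Hyers--Ulam type in which the error is not amplified at all. Finally, we characterize the functions that can be approximated by $\nu$-quasiconvex functions at the rate $\nu^2$.
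}

\section{Introduction and Preliminaries}

A differentiable function is quasiconvex exactly when its gradient is quasimonotone \cite{ks90}. Strong quasiconvexity, which goes back to Polyak \cite{polyak66}, gives linear convergence of several methods for nonconvex minimization; see \cite{grad24,lara25}. One would therefore like to recognize it, too, from the gradient alone.

Table~\ref{tab:conditions} lists the conditions we use. In it, $C$ is a convex set, $f\colon C\to\R$, $\sigma,\mu>0$, $0\le\eps<1$, and $K\ge0$. In the last three rows, $C$ is open and $f$ is G\^ateaux differentiable.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}c >{\raggedright\arraybackslash}p{11.5cm}@{}}
\hline
Label & Condition (for all $x,y\in C$ and $z\in[x,y]$)\\
\hline
$(A_\mu)$ & $f(z)\le\max\{f(x),f(y)\}-\tfrac\mu2\|z-x\|\,\|z-y\|$\\
$(A_\mu^{\eps,K})$ & $f(z)\le\max\{f(x),f(y)\}-\tfrac\mu2\|z-x\|\,\|z-y\|+\eps f(z)+K$\\
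$(M_\sigma)$ & $f(z)\le\max\{f(x),f(y)\}-\tfrac\sigma4\min\{\|z-x\|,\|z-y\|\}^2$\\
$(B_\sigma)$ & $f(y)\le f(x)\ \Rightarrow\ \la\nabla f(x),x-y\ra\ge\tfrac\sigma2\|y-x\|^2$\\
$(C_\sigma)$ & $\la\nabla f(x),y-x\ra>-\tfrac\sigma2\|y-x\|^2\ \Rightarrow\ \la\nabla f(y),y-x\ra\ge\tfrac\sigma2\|y-x\|^2$\\
$(P_\sigma)$ & $\la\nabla f(x),y-x\ra\ge0\ \Rightarrow\ \la\nabla f(y),y-x\ra\ge\tfrac\sigma2\|y-x\|^2$\\
\hline
\end{tabular}
\caption{Strong quasiconvexity, two relaxations, and three gradient conditions.}
\label{tab:conditions}
\end{table}

Bao and Nam \cite[Theorem~3.2]{baonam} proved that $(B_\sigma)$ is equivalent to $(A_\sigma)$. This removed a factor of two from \cite{vnc78,hl25}, and it has since been extended to nonsmooth functions \cite{matos26}. Condition $(B_\sigma)$ involves function values. The value-free condition $(C_\sigma)$ is due to Lara, Marcavillaca, and Vuong \cite{lara25}, who showed that it is necessary for $(A_\sigma)$ and asked whether it is sufficient. It implies $(P_\sigma)$, which is strong pseudomonotonicity of the gradient \cite{ks90}. Bao and Nam answered the question with a smooth function that satisfies $(C_\sigma)$ and fails $(A_\mu)$ for every $\mu>0$ \cite[Example~3.5 and Remark~3.10]{baonam}. Measured by moduli, their \emph{quasimonotonicity gap} is as large as it can be.

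We measure the gap by function values instead: \emph{how far is a function satisfying $(C_\sigma)$ from a strongly quasiconvex one?} We have not found this question in the literature. The counterexample in \cite{baonam} is a staircase on the line, and one may hope to repair it by tilting its steps. In higher dimensions, however, a repair along one line changes the function along all lines that cross it. Adding a multiple of $\|\cdot\|^2$ is not a general remedy, because it can destroy quasiconvexity \cite[Remark~6]{lara22}. For ordinary convexity, errors along segments do accumulate: the constant in the Hyers--Ulam theorem \cite{hu52} grows like the logarithm of the dimension \cite{dhr02}, and the theorem fails in infinite dimensions \cite{cp93}.

Our results are as follows.
\begin{enumerate}[(1)]
\item \emph{The gap closes after an arbitrarily small relative change.} If $f\ge0$ satisfies $(C_\sigma)$, or only $(P_\sigma)$, then there is a function $g$ with $(1-\eps)f\le g\le f$ that is strongly quasiconvex with modulus $(1-O(\eps^{1/4}))\,\sigma\sqrt\eps$ (Theorem~\ref{thm:gap}). The implied constant is absolute. No Lipschitz or growth assumption is made.
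\item \emph{Optimality.} For one function $f\in C^\infty(\R)$ satisfying $(C_\sigma)$ and all $\eps\le1/2$, every such $g$ has modulus at most $\sigma(\sqrt\eps+\eps)$ (Example~\ref{ex:sharp}).
\item \emph{A sandwich theorem.} Under $(M_\sigma)$, a function that satisfies $(A_\mu)$ up to the error $\eps f+K$ lies within that same error of a strongly quasiconvex function. The modulus is asymptotic to $\mu$ as $\eps$ and $\mu/\sigma$ tend to zero (Theorem~\ref{thm:sandwich}). Already in the plane, the modulus must depend on $\sigma$ (Example~\ref{ex:plane}).
\item \emph{The midpoint condition.} A function satisfies $(M_\sigma)$ for some $\sigma$ if and only if, on convex sets of diameter $D$, it is within $O(\nu^2D^2)$ of $\nu$-quasiconvex functions (Theorem~\ref{thm:midpoint}).
\end{enumerate}

Condition $(M_\sigma)$ says that $f$ is quasiconvex and that $f(z)\le\max\{f(z+h),f(z-h)\}-\frac\sigma4\|h\|^2$ whenever $z\pm h\in C$. The latter property is the strong midquasiconvexity studied by Tabor, Tabor, and \.Zo\l dak \cite{ttz13}. The overall picture is
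\[
(A_\sigma)\ \Longrightarrow\ (C_\sigma)\ \Longrightarrow\ (P_\sigma)\
\overset{\text{Lem.~\ref{lem:P}}}{\Longrightarrow}\ (M_\sigma),
\qquad
(M_\sigma)+(A_\mu^{\eps,K})\
\overset{\text{Thm.~\ref{thm:sandwich}}}{\Longrightarrow}\ 0\le f-g\le\eps f+K .
\]

The proof borrows three classical devices. We describe an envelope by trees, as in the lamination formula of Kohn and Strang \cite{kohnstrang}. We read the trees as martingales, as in renorming theory \cite{pisier75}; see \cite{gr22} for the use of trees with uniformly convex functions. We also compare distribution functions by stopping, in the manner of \cite{burkholder73}. The new ingredients are Lemma~\ref{lem:jensen} and Proposition~\ref{prop:leaf}.

Section~2 contains the estimates along a single segment. Section~3 proves the sandwich theorem, and Section~4 applies it to the gap and to the midpoint condition. Section~5 concludes.

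Throughout, $X$ is a real inner product space of any dimension and $C\subseteq X$ is nonempty and convex. A function satisfying $(A_\mu)$ is called \emph{$\mu$-quasiconvex}, or strongly quasiconvex with modulus $\mu$; the case $\mu=0$ is quasiconvexity. No continuity is assumed unless stated. We write $t_\pm=\max\{\pm t,0\}$ and
\[
\gamma:=\sigma/4 .
\]

\begin{definition}[Relaxed modulus]\label{def:relaxed}
For a quasiconvex function $f\colon C\to[0,\infty)$ and $0\le\eps<1$, let
\[
\sqc_\eps(f):=\sup\{\nu\ge0:\ (1-\eps)f\le g\le f\ \text{ for some $\nu$-quasiconvex }g\colon C\to\R\}.
\]
\end{definition}

Thus $\sqc_0(f)$ is the modulus $\sqc(f)$ of \cite{baonam}. For a general function bounded below, the definition is applied to $f-\inf f$.

\section{Estimates along a segment}

We begin by measuring how badly $(A_\mu)$ can fail on one segment. The first step in the next proof is the usual integration of strong pseudomonotonicity, as in \cite{ks90}.

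\begin{lemma}\label{lem:P}
Let $C$ be open, and let $f\colon C\to\R$ be G\^ateaux differentiable and satisfy $(P_\sigma)$. Then $f$ satisfies $(M_\sigma)$. If moreover $f\ge0$ and $0<\eps\le1/2$, then $f$ satisfies $(A_\mu^{\eps,0})$ with $\mu=\sigma\sqrt{\eps(1-\eps)}$.
\end{lemma}

\begin{proof}
Let $z\in[x,y]\subseteq C$, and let $m$ minimize $f$ on $[x,y]$. If $e$ is a unit vector pointing from $m$ to an endpoint, then $\la\nabla f(m),e\ra\ge0$. Hence $(P_\sigma)$ gives $\la\nabla f(m+te),e\ra\ge2\gamma t$, so $f(m+te)-\gamma t^2$ is nondecreasing until the endpoint is reached.

We may assume that $z\in[m,y]$. Put
\[
\beta:=\|m-x\|,\qquad u:=\|z-m\|,\qquad\alpha:=\|y-z\|,\qquad M:=\max\{f(x),f(y)\}.
\]
Then $M-f(z)\ge\gamma(\alpha^2+2u\alpha)\ge\gamma\alpha^2$, which implies $(M_\sigma)$. If $f\ge0$, we also have $M\ge f(m)+\gamma\beta^2\ge\gamma\beta^2$. Therefore
\begin{align*}
M-(1-\eps)f(z)&=(1-\eps)(M-f(z))+\eps M\\
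&\ge\gamma\bigl[(1-\eps)\alpha^2+\eps\beta^2+2(1-\eps)u\alpha\bigr]
\ge2\gamma\sqrt{\eps(1-\eps)}\;\alpha(\beta+u),
\end{align*}
where we used $1-\eps\ge\sqrt{\eps(1-\eps)}$. Since $\beta+u=\|z-x\|$, this is $(A_\mu^{\eps,0})$.
\end{proof}

\begin{lemma}\label{lem:M}
Let $f\colon C\to\R$ satisfy $(M_\sigma)$.
\begin{enumerate}[\rm(a)]
\item If $C$ has diameter $D<\infty$, then $(A_\mu^{0,K})$ holds for every $\mu>0$ with $K=\mu^2D^2/(4\sigma)$.
\item If $f\ge0$ and $0<\eps<1$, then $(A_\mu^{\eps,0})$ holds with $\mu=\frac\sigma2\sqrt{\eps(1-\eps)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r:=\|x-y\|$, $\alpha:=\min\{\|z-x\|,\|z-y\|\}$, and $M:=\max\{f(x),f(y)\}$. Then $\|z-x\|\,\|z-y\|\le\alpha r$ and $M-f(z)\ge\gamma\alpha^2$. Part (a) follows from $\frac\mu2\alpha D-\gamma\alpha^2\le\mu^2D^2/(4\sigma)$. In part (b), condition $(M_\sigma)$ at the midpoint gives $M\ge\gamma r^2/4$. Hence
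\[
M-(1-\eps)f(z)\ge\gamma\bigl[(1-\eps)\alpha^2+\eps r^2/4\bigr]\ge\gamma\sqrt{\eps(1-\eps)}\,\alpha r .\qedhere
\]
\end{proof}

\section{A dimension-free sandwich theorem}

\subsection{Splitting trees and the envelope}

\begin{definition}[Splitting tree]\label{def:tree}
A \emph{splitting tree at $z\in C$} is a finite rooted tree whose vertices $v$ carry points $x_v\in C$, with $z$ at the root. Each vertex $v$ that is not a leaf has two children $v',v''$, and
\[
x_v=\lambda_vx_{v'}+(1-\lambda_v)x_{v''},\qquad x_{v'}\ne x_{v''},\qquad 0<\lambda_v<1 .
\]
The \emph{step} at $v$ is $d_v:=\|x_v-x_{v'}\|\,\|x_v-x_{v''}\|$. The \emph{time} $\tau(v)$ of a vertex is the sum of the steps at its strict ancestors.
\end{definition}

The root has time $0$, and siblings have equal times. \emph{Pruning} a tree means deleting all strict descendants of some of its vertices; the result is again a splitting tree.

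Consider the random path that starts at the root and moves from $v$ to $v'$ or $v''$ with probabilities $\lambda_v$ and $1-\lambda_v$. Let $Y$ and $W$ be the point and the time of the leaf where it ends. Then
\begin{equation}\label{eq:variance}
\E Y=z,\qquad \E\|Y-z\|^2=\E W .
\end{equation}
Both identities follow by induction on the size of the tree, the second one from
\[
\lambda_v\|x_{v'}-z\|^2+(1-\lambda_v)\|x_{v''}-z\|^2=\|x_v-z\|^2+d_v .
\]
For $f\colon C\to\R$ and $\nu>0$, define
\begin{equation}\label{eq:envelope}
f_\nu(x):=\inf_{\text{splitting trees at }x}\ \ \max_{\text{leaves }v}\ \Bigl(f(x_v)-\frac\nu2\,\tau(v)\Bigr)\in[-\infty,\infty).
\end{equation}

\begin{lemma}\label{lem:envelope}
\leavevmode
\begin{enumerate}[\rm(a)]
\item We have $f_\nu\le f$. If $f_\nu$ is real-valued, then it is $\nu$-quasiconvex.
\item For every $d>0$, the infimum in \eqref{eq:envelope} may be restricted to trees whose steps are all at most $d$.
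\end{enumerate}
\end{lemma}

\begin{proof}
(a) The tree with one vertex gives $f_\nu\le f$. Let $z$ lie strictly between $x$ and $y$. Attach a tree at $x$ and a tree at $y$ to a new root carrying $z$. All leaf times increase by $\|z-x\|\,\|z-y\|$, and taking infima gives $(A_\nu)$ for $f_\nu$.

(b) Suppose that the root point $z$ splits into $x$ and $y$, at distances $\alpha$ and $\beta$ from $z$. Choose $0<\ell<\min\{\alpha,\beta\}$ with $\ell(\alpha+\beta-\ell)=\alpha\beta/2$. Let $x',y'\in[x,y]$ be at distance $\ell$ from $x$ and from $y$, respectively. Split $z$ into $x'$ and $y'$, with step $(\alpha-\ell)(\beta-\ell)=\alpha\beta/2$. Then split each of $x'$ and $y'$ into $x$ and $y$, again with step $\alpha\beta/2$, and attach copies of the subtrees at $x$ and $y$.

The set of pairs $(x_v,\tau(v))$ at the leaves is unchanged. Applying this construction inductively to the subtrees first, we halve the largest step of any tree. Finitely many repetitions prove (b).
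\end{proof}

It remains to bound $f_\nu$ from below. This amounts to finding, in an arbitrary tree, a leaf at which $f$ has grown in proportion to the time.

\subsection{Two inequalities of Jensen type}

In this subsection and in Proposition~\ref{prop:leaf}, the function $f$ satisfies $(M_\sigma)$ and a point $z\in C$ is fixed. Put $F:=f-f(z)$. Call $w\in C$ \emph{high} if $F(w)\ge0$ and \emph{low} otherwise. We assume that $b,k>0$ are such that
\begin{equation}\label{eq:H}
w\in[x,y]\subseteq C,\quad w\text{ high}
\qquad\Longrightarrow\qquad
b\,\|w-x\|\,\|w-y\|\le\max\{F(x),F(y)\}+k .
\end{equation}

\begin{lemma}\label{lem:jensen}
Let $Y$ be a random point taking finitely many values in $C$, with $\E Y=z$. Let $s>0$ satisfy $F(Y)\le\gamma s^2$. Put $R:=\|Y-z\|$, and let $\Omega$ be the event that $Y$ is high. Then
\begin{align}
\E\bigl[(R-3s)\mathbf 1_{\{R>4s\}}\bigr]&\le s\,\Pr(\Omega),\label{eq:J1}\\
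b\,\E\bigl[(R-4s)_+^2\bigr]&\le\E\bigl[(F(Y)+k)\mathbf 1_\Omega\bigr].\label{eq:J2}
\end{align}
\end{lemma}

\begin{proof}
By a value of $Y$ we mean one taken with positive probability. We may assume that $Y$ is not constant.

\emph{Step 1 (separation).}
Let $Q$ be the convex hull of the values of $Y$. Since $f$ is quasiconvex, $F\le\gamma s^2$ on $Q$, and the low points of $Q$ form a convex set that does not contain $z$. The affine hull of $Q$ has finite positive dimension. It therefore carries a nonconstant affine function $L$ such that $L(z)=0$ and $L\le0$ at all low points of $Q$. Thus every point of $Q$ with $L>0$ is high. Since $\E L(Y)=0$ and $L(Y)$ is not identically zero,
\begin{equation}\label{eq:balance}
\E L(Y)_-=\E L(Y)_+>0 .
\end{equation}

\emph{Step 2 (where a long chord meets $\{L=0\}$).}
Let $x,y\in Q$ satisfy $L(x)>0$ and $r:=\|y-x\|>2s$. By $(M_\sigma)$, the points of $[x,y]$ at distance more than $s$ from both ends are low. Hence $L$ vanishes on $[x,y]$ at some distance $\alpha\in(0,s]$ from $x$, and
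\[
-L(y)=L(x)\,\frac{r-\alpha}{\alpha}>0 .
\]
This is impossible for $y=z$. Consequently $\|x-z\|\le2s$ for every $x\in Q$ with $L(x)>0$.

Now fix such an $x$, and let $y\in Q$ satisfy $\rho:=\|y-z\|>4s$. Then $r\ge\rho-2s>2s$, so
\begin{equation}\label{eq:depth}
L(y)_-\ge L(x)\,\frac{\rho-3s}{\alpha},\qquad 0<\alpha\le s .
\end{equation}
There is a second bound on $\alpha$. Let $y'\in[x,y]$ be at distance $s$ from $y$. By $(M_\sigma)$, we have $F(y')\le0\le F(x)$. For $0<\alpha'<\alpha$, the point of $[x,y']$ at distance $\alpha'$ from $x$ has $L>0$, so it is high. Then \eqref{eq:H} gives $b\alpha'(r-s-\alpha')\le F(x)+k$. Since $r-s-\alpha'\ge\rho-4s$, letting $\alpha'\uparrow\alpha$ yields
\begin{equation}\label{eq:alpha}
b\,\alpha\,(\rho-4s)\le F(x)+k .
\end{equation}

\emph{Step 3 (two choices of $x$).}
First let $x$ maximize $L$ among the values of $Y$. Then, by \eqref{eq:depth},
\[
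L(Y)_+\le L(x)\mathbf 1_\Omega,\qquad
L(Y)_-\ge\frac{L(x)}{s}\,(R-3s)\mathbf 1_{\{R>4s\}} .
\]
Taking expectations and using \eqref{eq:balance} gives \eqref{eq:J1}.

Next let $x$ maximize $L/(F+k)$ among the values of $Y$ at which $L>0$, and let $c>0$ be the maximum. By \eqref{eq:depth} and \eqref{eq:alpha},
\[
L(Y)_+\le c\,(F(Y)+k)\mathbf 1_\Omega,\qquad
L(Y)_-\ge c\,b\,(R-4s)_+^2 .
\]
Now \eqref{eq:balance} gives \eqref{eq:J2}.
\end{proof}

\subsection{From segments to trees}

\begin{proposition}[Existence of a good leaf]\label{prop:leaf}
Assume $(M_\sigma)$ and \eqref{eq:H}, and let $a,N>0$ satisfy
\begin{equation}\label{eq:smallness}
(N+1)\Bigl(\frac{40a}{\gamma}+\frac{a}{Nb}\Bigr)<1 .
\end{equation}
Consider a splitting tree at $z$ whose steps are at most $\min\{N,1\}\,k/a$, and suppose that
\begin{equation}\label{eq:ceiling}
F(x_v)\le a\,\tau(v)\qquad\text{for every vertex }v .
\end{equation}
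Then some leaf $v$ satisfies $F(x_v)\ge a\,\tau(v)-k$.
\end{proposition}

\begin{proof}
Put $t_0:=k/a$ and $\eta:=a/\gamma$. Suppose that $F(x_v)+k<a\tau(v)$ at every leaf. We will show that the random path then spreads too little for \eqref{eq:variance} to hold.

\emph{Step 1 (a finite horizon).}
On each path, prune the tree at the first vertex whose time exceeds $\max\{N,1\}\,t_0$, if there is one. Let $Y$ and $W$ be the final point and time of the random path in the pruned tree, and put $R:=\|Y-z\|$. The bound on the steps gives
\[
W\le(N+1)t_0 .
\]
At a leaf of the original tree we have $F(Y)+k<aW$. At a new leaf we have $W>\max\{N,1\}\,t_0$ and $F(Y)\le aW$. In both cases,
\begin{equation}\label{eq:leaves}
F(Y)+k\le a\,\frac{N+1}{N}\,W,\qquad\text{and}\qquad Y\text{ high}\ \Longrightarrow\ W>t_0 .
\end{equation}
Since $\E Y=z$ and $f$ is quasiconvex, some value of $Y$ is high. Hence $\E W>0$.

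Put $s:=\sqrt{(N+1)\eta t_0}$. By \eqref{eq:ceiling}, $F(Y)\le\gamma s^2$. We estimate separately the three terms in the identity
\begin{equation}\label{eq:split}
R^2=\min\{R^2,16s^2\}+8s\,(R-4s)_++(R-4s)_+^2 .
\end{equation}

\emph{Step 2 (short distances).}
Fix $0<t\le t_0$, and let $Y_t$ be the point at the last vertex of the random path with time at most $t$. Since siblings have equal times, $Y_t$ is the final point in a further pruned tree. Thus $\E Y_t=z$. Also $F(Y_t)\le at=\gamma\eta t$ by \eqref{eq:ceiling}.

On the event $\{W\le t\}$ we have $Y_t=Y$, and this point is low by \eqref{eq:leaves}. Therefore \eqref{eq:J1}, applied to $Y_t$ with $\sqrt{\eta t}$ in place of $s$, gives
\[
\Pr\bigl(\|Y_t-z\|>4\sqrt{\eta t}\,\bigr)\le\Pr(Y_t\text{ high})\le\Pr(W>t).
\]
Since $Y=Y_t$ outside $\{W>t\}$, it follows that $\Pr(R^2>16\eta t)\le2\,\Pr(W>t)$. Integrating,
\[
\E\min\{R^2,16\eta t_0\}=16\eta\int_0^{t_0}\Pr(R^2>16\eta t)\,dt\le32\eta\,\E W .
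\]
As $s^2=(N+1)\eta t_0$, we obtain
\begin{equation}\label{eq:short}
\E\min\{R^2,16s^2\}\le32(N+1)\eta\,\E W .
\end{equation}

\emph{Step 3 (long distances).}
Apply Lemma~\ref{lem:jensen} to $Y$ and $s$. By \eqref{eq:J1}, \eqref{eq:leaves}, and Markov's inequality,
\begin{equation}\label{eq:middle}
8s\,\E(R-4s)_+\le8s^2\,\Pr(W>t_0)\le8(N+1)\eta\,\E W .
\end{equation}
By \eqref{eq:J2} and \eqref{eq:leaves},
\begin{equation}\label{eq:long}
\E(R-4s)_+^2\le\frac{(N+1)a}{Nb}\,\E W .
\end{equation}

\emph{Step 4 (conclusion).}
Combining \eqref{eq:variance} with \eqref{eq:split}--\eqref{eq:long} gives
\[
\E W=\E R^2\le(N+1)\Bigl(40\eta+\frac{a}{Nb}\Bigr)\E W .
\]
Since $\E W>0$, this contradicts \eqref{eq:smallness}.
\end{proof}

Hypothesis \eqref{eq:ceiling} can always be arranged by moving the root. The proposition is then used only once for each tree, and for this reason the error does not accumulate.

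\begin{theorem}[Sandwich theorem]\label{thm:sandwich}
Let $\sigma,\mu>0$, $0\le\eps<1$, and $K\ge0$. Suppose that $f\colon C\to\R$ satisfies $(M_\sigma)$ and $(A_\mu^{\eps,K})$. Put
\[
\nu:=\frac{(1-\eps)\,\mu}{\bigl(1+9\sqrt{\mu/\sigma}\,\bigr)^2}.
\]
Then $g:=f_\nu$ is $\nu$-quasiconvex, and
\[
0\le f-g\le\eps f+K\qquad\text{on }C .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:envelope}(a), it suffices to prove that $f_\nu\ge(1-\eps)f-K$. Put
\[
b:=\frac\mu2,\qquad\theta:=9\sqrt{\mu/\sigma},\qquad a:=\frac{b}{(1+\theta)^2},\qquad N:=\frac1\theta ,
\]
so that $\nu/2=(1-\eps)a$. Since $40b/\gamma=80\mu/\sigma<\theta^2$, the left side of \eqref{eq:smallness} is less than
\[
\frac{1+\theta}{\theta}\cdot\frac{\theta^2+\theta}{(1+\theta)^2}=1 .
\]

Fix $x\in C$ and $\delta>0$. Take a splitting tree at $x$ whose steps are at most $\min\{N,1\}\,\delta/a$. Let $u$ maximize $f(x_v)-a\tau(v)$ over all vertices $v$, and set
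\[
z:=x_u,\qquad k:=\eps f(z)+K+\delta .
\]
Condition $(A_\mu^{\eps,K})$ on the segment $[z,z]$ shows that $k\ge\delta$. If $w\in[p,q]\subseteq C$ and $f(w)\ge f(z)$, the same condition gives
\[
b\,\|w-p\|\,\|w-q\|\le\max\{f(p),f(q)\}-(1-\eps)f(z)+K\le\max\{f(p),f(q)\}-f(z)+k .
\]
Thus \eqref{eq:H} holds.

The subtree with root $u$ has times $\tau(v)-\tau(u)$, and it satisfies \eqref{eq:ceiling} by the choice of $u$. Proposition~\ref{prop:leaf} gives a leaf $v$ of this subtree with
\[
f(x_v)-a\bigl(\tau(v)-\tau(u)\bigr)\ge f(z)-k=(1-\eps)f(z)-K-\delta .
\]
Comparing $u$ with the root gives $f(z)-a\tau(u)\ge f(x)$. Therefore
\begin{align*}
f(x_v)-\frac\nu2\tau(v)
&\ge f(x_v)-a\bigl(\tau(v)-\tau(u)\bigr)-(1-\eps)a\,\tau(u)\\
&\ge(1-\eps)\bigl(f(z)-a\tau(u)\bigr)-K-\delta
\ \ge\ (1-\eps)f(x)-K-\delta .
\end{align*}
By Lemma~\ref{lem:envelope}(b), $f_\nu(x)\ge(1-\eps)f(x)-K-\delta$. Let $\delta\downarrow0$.
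\end{proof}

\begin{remark}[The converse]
If $g$ is $\nu$-quasiconvex and $0\le f-g\le\eps f+K$, then $f$ satisfies $(A_\nu^{\eps,K})$. Under $(M_\sigma)$, a test on single segments is therefore necessary with modulus $\nu$ and sufficient with modulus $\mu$. The ratio $\nu/\mu$ tends to $1$ as $\eps$ and $\mu/\sigma$ tend to $0$.
\end{remark}

\begin{remark}[Lower semicontinuity]\label{rem:lsc}
If $f$ is lower semicontinuous, we may replace $g$ by its lower semicontinuous hull relative to $C$. The hull still lies between $(1-\eps)f-K$ and $f$. It inherits $(A_\nu)$ by passing to the limit along sequences that realize its values at the two endpoints.
\end{remark}

\begin{remark}[Other norms]
The inner product enters only through the second identity in \eqref{eq:variance}. Suppose that a normed space satisfies $\E W\le\kappa\,\E\|Y-z\|^2$ for all splitting trees, as spaces of martingale cotype $2$ do \cite{pisier75}. Replacing $a$ by $a/\kappa$ in the proof then gives the theorem with modulus $\nu/\kappa$. In $L^p$ with $1<p\le2$, one may take $\kappa=1/(p-1)$, by the inequality $\frac12(\|x+h\|^2+\|x-h\|^2)\ge\|x\|^2+(p-1)\|h\|^2$ of \cite{bcl94}.
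\end{remark}

For $\eps=0$, the modulus in Theorem~\ref{thm:sandwich} has the order of $\min\{\mu,\sigma\}$. The next example shows that the restriction by $\sigma$ is necessary.

\begin{example}\label{ex:plane}
On the half-disc $C:=\{x\in\R^2:x_1>0,\ \|x\|<1\}$, let
\[
q(x):=1-\|x\|^2,\qquad f(x):=\frac\sigma2\log\frac{x_1}{q(x)} .
\]
If $f(y)\le f(x)$, then $y_1/x_1\le q(y)/q(x)$, and so
\[
\frac2\sigma\la\nabla f(x),x-y\ra=\frac{q(y)}{q(x)}-\frac{y_1}{x_1}+\frac{\|y-x\|^2}{q(x)}\ge\|y-x\|^2 .
\]
This is $(B_\sigma)$. Hence $f$ satisfies $(A_\sigma)$ by \cite[Theorem~3.2]{baonam}, and therefore $(M_\sigma)$. Since $C$ has diameter $2$, the function $f$ also satisfies $(A_\mu^{0,\mu/2})$ for every $\mu>0$.

Let $g$ be $\nu$-quasiconvex with $f-g$ bounded. We claim that $\nu\le\sigma$. Fix $\lambda,\rho\in(0,1)$ and let $p_0:=(1/2,0)$. Given $p_n=(\xi_n,0)\in C$, choose $\xi>0$ so small that the points $y_\pm:=(\xi,\pm\rho)$ lie in $C$ and satisfy $g(y_\pm)\le g(p_n)$. Let $p_{n+1}$ be the midpoint of the two points $(1-\lambda)p_n+\lambda y_\pm$. Then $\xi_{n+1}\ge(1-\lambda)\xi_n$, and $(A_\nu)$ gives $g(p_{n+1})\le g(p_n)-\frac\nu2\lambda(1-\lambda)\rho^2$. Thus
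\[
g(p_n)\le g(p_0)-n\,\frac\nu2\lambda(1-\lambda)\rho^2,
\qquad
f(p_n)\ge\frac\sigma2\bigl(n\log(1-\lambda)-\log2\bigr).
\]
Boundedness of $f-g$ forces $\nu\lambda(1-\lambda)\rho^2\le-\sigma\log(1-\lambda)$. Letting $\rho\uparrow1$ and $\lambda\downarrow0$ proves the claim.

In particular, for fixed $\mu$ and $K=\mu/2$, no modulus independent of $\sigma$ is possible in Theorem~\ref{thm:sandwich}, even if an arbitrary finite error is allowed.
\end{example}

\section{The size of the gap}

\subsection{The sharp square-root law}

\begin{theorem}\label{thm:gap}
Let $C\subseteq X$ be open and convex, and let $f\colon C\to[0,\infty)$ be G\^ateaux differentiable. If $f$ satisfies $(C_\sigma)$, or more generally $(P_\sigma)$, then
\[
\sqc_\eps(f)\ge\frac{(1-\eps)^{3/2}}{(1+9\eps^{1/4})^2}\;\sigma\sqrt\eps
\qquad\text{for all }0<\eps\le\tfrac12 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:P}, Theorem~\ref{thm:sandwich} applies with $K=0$ and $\mu=\sigma\sqrt{\eps(1-\eps)}$. For this choice, $\sqrt{\mu/\sigma}\le\eps^{1/4}$.
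\end{proof}

\begin{remark}
If $\inf f=0$, the approximant $g$ has the same minimizers as $f$, and
\[
\{f\le t\}\subseteq\{g\le t\}\subseteq\{f\le t/(1-\eps)\}\qquad\text{for all }t\ge0 .
\]
For $\eps=1/10$, the formula in Theorem~\ref{thm:sandwich} gives a modulus larger than $\sigma/131$. Multiplying $g$ by $131$, we see that every nonnegative function satisfying $(C_\sigma)$ is comparable, with absolute constants, to one satisfying $(A_\sigma)$.
\end{remark}

For the upper bound we use, as in \cite[Example~3.5]{baonam}, a derivative with large bumps. Here the two branches are coupled through a pair of inverse functions, which allows both of them to be as flat as $(C_\sigma)$ permits.

\begin{example}\label{ex:sharp}
For every $\sigma>0$ there is $f\in C^\infty(\R)$ satisfying $(C_\sigma)$, with $\min f=0$, such that
\begin{equation}\label{eq:upper}
\sqc_\eps(f)\le\sigma\bigl(\sqrt{\eps(1-\eps)}+\eps\bigr)\qquad\text{for all }0<\eps\le\tfrac12 .
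\end{equation}
By scaling, it suffices to treat $\sigma=2$.

Let $r_n:=2^{5^n}$ for $n\ge1$. Choose an increasing $C^\infty$ diffeomorphism $\chi$ of $[0,\infty)$ with
\[
\chi(t)=t\quad(0\le t\le1),\qquad\chi(r_n)=\sqrt{r_n},\qquad\chi(r_n+1)=r_n^2 .
\]
This is possible because $1<\sqrt{r_n}<r_n^2<\sqrt{r_{n+1}}$. Choose numbers $j_n\in[0,n]$ such that every $j\ge0$ is the limit of a subsequence. Let $H\ge0$ be a $C^\infty$ function that vanishes outside the intervals $[\sqrt{r_n}-1,\sqrt{r_n}]$ and has integral $j_nr_n^2$ over the $n$th one. Define $f$ by $f(0)=0$ and
\[
f'(t)=t+\chi(t)+H(t),\qquad f'(-t)=-t-\chi^{-1}(t)\qquad(t\ge0).
\]
Then $f(t)=t^2$ on $[-1,1]$, so $f\in C^\infty(\R)$, and $f\ge0$.

\emph{Step 1 (condition $(C_2)$).}
On the line, $(C_2)$ says that $\max\{-f'(s),f'(t)\}\ge t-s$ whenever $s<t$. If $s\ge0$, then $f'(t)\ge t\ge t-s$. The case $t\le0$ is symmetric. If $s<0<t$, then either $\chi(t)\ge-s$, which gives $f'(t)\ge t-s$, or $\chi^{-1}(-s)\ge t$, which gives $-f'(s)\ge t-s$.

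\emph{Step 2 (three points at each scale).}
Fix $\beta\ge1$, put $j:=\frac12\beta^2+\beta-\frac12$, and pass to a subsequence along which $j_n\to j$. Let
\[
x_n:=-\beta r_n,\qquad z_n:=\sqrt{r_n},\qquad y_n:=r_n .
\]
We have $\int_0^{r_n}\chi\le r_n^{3/2}$, and the bumps of $H$ before the $n$th have total integral at most $n^2r_{n-1}^2=o(r_n^2)$. The later bumps lie to the right of $r_n$. Hence $f(z_n)/r_n^2\to j$ and $f(y_n)/r_n^2\to j+\frac12$.

For large $n$ we have $\chi^{-1}\le r_n+1$ on $[0,\beta r_n]$. Thus $\limsup f(x_n)/r_n^2\le\frac12\beta^2+\beta=j+\frac12$. Altogether,
\begin{equation}\label{eq:limits}
\frac{f(z_n)}{r_n^2}\to j,\qquad
\frac{\max\{f(x_n),f(y_n)\}}{r_n^2}\to j+\frac12,\qquad
\frac{|z_n-x_n|\,|z_n-y_n|}{r_n^2}\to\beta .
\end{equation}

\emph{Step 3 (the bound).}
Let $g$ be $\nu$-quasiconvex with $(1-\eps)f\le g\le f$. Apply $(A_\nu)$ to $g$ at $x_n,z_n,y_n$ and use \eqref{eq:limits}. This gives $(1-\eps)j\le j+\frac12-\frac\nu2\beta$, that is,
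\[
\nu\le\frac{1-\eps}{\beta}+\eps\beta+2\eps .
\]
The choice $\beta=\sqrt{(1-\eps)/\eps}\ge1$ yields \eqref{eq:upper}.
\end{example}

Theorem~\ref{thm:gap} and Example~\ref{ex:sharp} together give
\begin{equation}\label{eq:law}
\lim_{\eps\downarrow0}\ \inf_f\ \frac{\sqc_\eps(f)}{\sigma\sqrt\eps}=1 .
\end{equation}
The infimum is over all nonnegative functions satisfying $(C_\sigma)$ on open convex subsets of inner product spaces. The limit is the same if the class is enlarged to $(P_\sigma)$, or reduced to $C^\infty$ functions on the line.

\subsection{A characterization of the midpoint condition}

The sandwich theorem needs no differentiability. By Lemma~\ref{lem:M}(b), every nonnegative function satisfying $(M_\sigma)$ has $\sqc_\eps(f)\ge(\frac12-o(1))\,\sigma\sqrt\eps$. The additive form of this statement has a converse.

\begin{theorem}\label{thm:midpoint}
For a function $f\colon C\to\R$, the following are equivalent.
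\begin{enumerate}[\rm(a)]
\item The function $f$ satisfies $(M_\sigma)$ for some $\sigma>0$.
\item There are $c,\nu_0>0$ with the following property. For every $0<\nu\le\nu_0$ and every nonempty convex set $C'\subseteq C$ of finite diameter $D$, there is a $\nu$-quasiconvex function $g\colon C'\to\R$ such that
\[
0\le f-g\le c\,\nu^2D^2\qquad\text{on }C' .
\]
\end{enumerate}
If $(M_\sigma)$ holds, then any $c>1/(4\sigma)$ is admissible in {\rm(b)}, with $\nu_0$ depending only on $c$ and $\sigma$.
\end{theorem}

\begin{proof}
\emph{{\rm(a)} $\Rightarrow$ {\rm(b)}.}
For $0<\nu<\sigma/81$, put $\mu:=\nu\,(1-9\sqrt{\nu/\sigma})^{-2}$. Then $\nu=\mu\,(1+9\sqrt{\mu/\sigma})^{-2}$. Lemma~\ref{lem:M}(a) and Theorem~\ref{thm:sandwich}, applied on $C'$, give a $\nu$-quasiconvex function $g$ with
\[
0\le f-g\le\frac{\nu^2D^2}{4\sigma\,(1-9\sqrt{\nu/\sigma})^4}.
\]
This proves (b) and the last assertion.

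\emph{{\rm(b)} $\Rightarrow$ {\rm(a)}.}
Increase $c$ if necessary so that $1/(16c)\le\nu_0$. Let $z$ lie strictly between $x,y\in C$, and put $r:=\|x-y\|$ and $\alpha:=\min\{\|z-x\|,\|z-y\|\}$. Apply (b) with $C'=[x,y]$ and $\nu:=\alpha/(8cr)\le\nu_0$. Since $\|z-x\|\,\|z-y\|\ge\alpha r/2$,
\[
f(z)\le\max\{f(x),f(y)\}-\frac{\nu\alpha r}{4}+c\nu^2r^2=\max\{f(x),f(y)\}-\frac{\alpha^2}{64c}.
\]
This is $(M_\sigma)$ with $\sigma=1/(16c)$.
\end{proof}

\begin{remark}
The threshold $1/(4\sigma)$ cannot be lowered, even under $(C_\sigma)$. Take $f$ from Example~\ref{ex:sharp} with $\sigma=2$, and apply (b) on $[x_n,y_n]$ with $\nu\le\min\{\nu_0,2\}$ and $\beta=2/\nu$. By \eqref{eq:limits},
\[
c\,\nu^2(1+\beta)^2\ge\frac\nu2\beta-\frac12=\frac12 .
\]
Thus $c\ge1/(2(2+\nu)^2)$, and letting $\nu\downarrow0$ gives $c\ge1/8=1/(4\sigma)$.
\end{remark}

\section{Conclusion}

Generalized quasimonotonicity does not imply strong quasiconvexity, but for functions bounded below it does so after an arbitrarily small relative change of $f-\inf f$. By \eqref{eq:law}, a relative error $\eps$ guarantees a modulus asymptotic to $\sigma\sqrt\eps$, and no more. To leading order, the worst case already occurs on the line. The reason is Theorem~\ref{thm:sandwich}: under the midpoint condition, errors along different segments do not add up.

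Two questions remain open. The constant $9$ has not been optimized, and we do not know the value of $\inf_f\sqc_\eps(f)$ for a fixed $\eps$, or whether it depends on the dimension. Also, our approximant is an envelope, for which we have proved no regularity beyond Remark~\ref{rem:lsc}. It would be useful to know whether it can be chosen as smooth as $f$.

\end{document}
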